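# Quantum $k$-Minimum Finding with Drifting Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms for approximate minimum finding allow their oracle to be inaccurate, but require it to be the same unitary at every call. We ask how much of this consistency is needed. If an approximate oracle of precision $\varepsilon$ may change at every call, then $\Omega(n)$ queries are necessary. If it stays fixed for just two consecutive calls, then $\widetilde O(\sqrt{nk})$ queries find the $k$ smallest of $n$ values with the optimal tolerance $2\varepsilon$, even when an adversary with quantum memory makes the changes. For a comparator that such an adversary controls on all close pairs at every call, $\widetilde O(\sqrt{nk})$ queries achieve tolerance $O(\varepsilon\log\log n)$. Both algorithms rest on a search procedure that needs only one marked item to be free of noise.

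## 1. Introduction

The minimum of $n$ values can be found with $O(\sqrt n)$ quantum queries [DH96], and the $k$ smallest with $O(\sqrt{nk})$ [DHHM06]. Later work removed the assumption that the values are known exactly. Following [vAGGdW20], Gao, Ji and Wang [GJW24] introduced the *approximate oracle*, which returns a superposition of estimates within $\varepsilon$ of the queried value. They find a strong approximate minimum index set of tolerance $7\varepsilon$ with $\widetilde O(\sqrt{nk})$ queries. For $k=1$, Bae [Bae26] obtained tolerance $2\varepsilon$ with $O(\sqrt n)$ queries. In the *untrustworthy oracle* of [QCR20], comparisons between close values may be answered incorrectly.

All these models fix one unitary for the entire computation. A numerical routine need not behave this way. It may draw a new seed, be recalibrated, or keep state from earlier calls. Classically, one can cache the first answer about each item. A quantum algorithm cannot read and store the answers to a superposed query, and a small change of the oracle can destroy its interference. This raises the question:

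> *For how long must an imprecise oracle stay the same for the quantum speedup to survive?*

### 1.1. Drifting Oracles

A *drifting approximate oracle of lifetime $b$* is replaced after every $b$ calls by another approximate oracle for the same values. A *drifting comparator* is noiseless on pairs more than $\varepsilon$ apart, and may do anything on close pairs, differently at each call. In both models an adversary keeps a quantum memory throughout the computation. Section 3 has the definitions.

| Oracle | Changes | Tolerance | Queries |
|---|---|---|---|
| Exact [DHHM06] | never | $0$ | $O(\sqrt{nk})$ |
| Untrustworthy, $k=1$ [QCR20, MPS23] | never | $2\varepsilon$ | $\widetilde O(\sqrt n)$ |
| Approximate [GJW24] | never | $7\varepsilon$ | $\widetilde O(\sqrt{nk})$ |
| Approximate, lifetime 1 | every call | $O(\varepsilon)$ | $\Theta(n)$ |
| Approximate, lifetime 2 | every second call | $2\varepsilon$ | $\widetilde O(\sqrt{nk})$ |
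| Drifting comparator | every call | $O(\varepsilon\log\log n)$ | $\widetilde O(\sqrt{nk})$ |

*Table 1: Oracle models, for $k\le n/2$. The last three rows are proved here.*

### 1.2. Main Results

**Theorem 1.1** (Informal version of Theorems 3.4, 5.2 and 6.2).

- **Lifetime one.** Finding a strong $(k,\tau)$-approximate minimum index set, for $\tau\ge\varepsilon$, takes $\Omega((n-k)\varepsilon^2/\tau^2)$ queries.
- **Lifetime two.** A strong $(k,2\varepsilon)$-approximate minimum index set can be found with $\widetilde O(\sqrt{nk})$ queries.
- **Drifting comparators.** For every integer $r\ge2$, a strong $(k,2r\varepsilon)$-approximate minimum index set can be found with $2^{O(r)}n^{2^{2-r}}\,\widetilde O(\sqrt{nk})$ queries.

Exact oracles are special cases, so $\Omega(\sqrt{nk})$ queries are necessary for $k\le n/2$ [DHHM06]. The tolerance $2\varepsilon$ is optimal, because two values at distance $2\varepsilon$ can receive identical estimates. No bound depends on how many values are close to each other.

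### 1.3. Techniques

We replace Grover's iteration by a stack of indices. Each step pushes a uniform superposition with constant amplitude, and then removes entries that lose a test. Suppose that an item $i$ passes every test without noise. Then the adversary cannot tell whether $i$ lies at the bottom of the stack: that branch disturbs the adversary's memory exactly as the branch without $i$ does. The contributions to "$i$ is at the bottom" from different steps therefore add coherently, however noisy the other items are. This amplitude grows by $\Omega(1/\sqrt n)$ per step as long as the stack is usually empty.

With lifetime two, we compute an estimate, compare it with a threshold, and uncompute it. A nonempty stack then reveals an acceptable item, so both outcomes give progress.

A comparator supplies no threshold, and the adversary can fill the stack with decoys. We evict them using *scouts*, which are identical stacks measured at all dyadic time scales. Every pair of stacks is compared before the scouts are singled out, so the adversary cannot favor the main stack. This finds an item that is far below all others. Random subsampling reduces the general problem to that case.

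Several ingredients are classical or standard. The stack operators are the left and right creation and annihilation operators on the full Fock space [VDN92]. The dyadic decomposition is the Rademacher–Menshov chaining argument, and the subsampling is isolation as in [VV86]. The lower bound adapts the method of Regev and Schiff [RS08].

### 1.4. Applications

**Search with one reliable item.** $O(\sqrt n)$ queries suffice for search even if an adversary measures every query to an unmarked item.

**Changing tournaments.** A player who reliably beats all others can be found with $\widetilde O(\sqrt n)$ queries, even if all other matches are manipulated.

## 2. Preliminaries

### 2.1. Notations

We write $[n]=\{1,\dots,n\}$ and fix values $v\in[0,1]^n$. The failure probability is $\gamma\in(0,1/2]$. The notation $\widetilde O$ hides factors polylogarithmic in $n$, $1/\gamma$ and the number $d$ of possible estimates. We count only queries. Calls may be controlled, and $\bot$ denotes a call that is switched off.

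In the analysis, random choices, measurement outcomes and discarded registers are kept as *garbage* registers, so that the global state is pure.

### 2.2. Approximate Selection

**Definition 2.1** ([GJW24]). A set $S\subseteq[n]$ of size $k$ is a *strong $(k,\tau)$-approximate minimum index set* if $v_i\le v_j+\tau$ for all $i\in S$ and $j\notin S$.

We use one classical result.

**Theorem 2.2** ([AFHN16]). Suppose comparisons are correct for values more than $\varepsilon$ apart, and arbitrary otherwise. For each integer $r\ge2$, a deterministic algorithm with $2^{O(r)}m^{1+2^{1-r}}$ comparisons orders $m$ items so that $v_a\le v_b+r\varepsilon$ whenever $a$ precedes $b$.

## 3. Drifting Oracles

Let $E$ be the adversary's memory, with arbitrary dimension and initial state. Unitaries applied to $E$ between oracle uses can be absorbed into the oracles by a change of basis of $E$.

**Definition 3.1** (Drifting Approximate Oracle). Let $\nu_1<\dots<\nu_d$ be the possible estimates. Let $V_1,V_2,\dots$ be unitaries, controlled by an index register, that act on an estimate register, work qubits and $E$. For every $t$, $i$ and state $|e\rangle$ of $E$, the vector $V_t|i\rangle|0\rangle|e\rangle$ is supported on estimates within $\varepsilon$ of $v_i$. The oracle has *lifetime $b$* if each call in the $t$-th block of $b$ calls applies $V_t$ or $V_t^\dagger$, as the algorithm chooses.

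**Definition 3.2** (Drifting Comparator). A query $q$ is $\bot$ or an ordered pair of distinct indices. It is *clean* if $q=\bot$, or if $q=(a,b)$ with $|v_a-v_b|>\varepsilon$. Put $c(\bot)=0$ and $c(a,b)=\mathbf 1[v_a>v_b]$. The $t$-th call is an arbitrary unitary $O_t$ subject only to
$$O_t|q\rangle|z\rangle|e\rangle=|q\rangle|z\oplus c(q)\rangle|e\rangle\qquad\text{for clean }q,\ z\in\{0,1\},\text{ and all }|e\rangle .$$

We also use an auxiliary model.

**Definition 3.3** (One-Sided Oracle). Let $Y,Z\subseteq[n]$ be disjoint. The $t$-th call is an isometry $\mathcal T_t$ that acts on a query and $E$, and appends an answer qubit and a garbage register. For all $|e\rangle$,
$$\mathcal T_t|\bot\rangle|e\rangle=|\bot\rangle|e\rangle|0\rangle|0\rangle,\qquad \mathcal T_t|i\rangle|e\rangle=|i\rangle|e\rangle|1\rangle|0\rangle\quad(i\in Y).$$
On $i\in Z$, the answer qubit is $0$ with certainty. Nothing else is assumed, and no inverse is available.

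Lifetime one is too short, even without memory, phases or garbage.

**Theorem 3.4** (Lifetime One). Let $\varepsilon\le\tau\le1-\varepsilon$ and $n-k\ge11$. Finding a strong $(k,\tau)$-approximate minimum index set with probability $2/3$ takes $\Omega((n-k)\varepsilon^2/\tau^2)$ calls to an oracle of lifetime one. This holds even if each $V_t$ just adds a classical estimate to the estimate register.

*Proof.* See Appendix D. ∎

Reading each value once gives tolerance $2\varepsilon$, so the bound is tight for $2\varepsilon\le\tau=O(\varepsilon)$ and $k\le n/2$.

### 3.1. Comparisons with Earlier Oracles

**Untrustworthy oracles.** In [QCR20], an answer is fixed once it has been decided. Their algorithm uses $\widetilde O(\sqrt{n(1+\Delta)})$ queries, where $\Delta$ bounds the number of close values. The king-finding algorithm of [MPS23] removes $\Delta$ for $k=1$, again for a fixed tournament.

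**Noisy oracles.** Constant-rate faults on the marked item eliminate the search speedup [RS08], as does depolarizing noise on the whole query [Ros23]. Weak independent noise on individual qubits can be overcome [SC26]. Two earlier results are closest to Definition 3.3. The speedup persists when one marked item is faulty and other marked items are not [KNR18]. Grover's algorithm also tolerates dephasing that spares the target and affects up to about $\sqrt n$ other items [RH17]. We allow adaptive noise on all other items.

## 4. Coherent Stacks

Let $X\subseteq[n]$ have size $m$. A *stack* has a basis of words over $X$, written from bottom to top. The empty word is $\emptyset$. Define:

- $|u\rangle=m^{-1/2}\sum_{a\in X}|a\rangle$ and $\Pi=|\emptyset\rangle\langle\emptyset|$;
- the push $P|w\rangle=m^{-1/2}\sum_{a\in X}|wa\rangle$;
- $R_i|iw\rangle=|w\rangle$, with $R_i$ zero on words that do not start with $i$.

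Thus $\|R_i\psi\|^2$ is the probability that the bottom entry is $i$.

**Definition 4.1** (Feed). With $\alpha=\sqrt3/2$ and $\beta=1/2$, let
$$F=\bigl(\beta P+\alpha(I-PP^\dagger)\bigr)\otimes|0\rangle+\alpha P^\dagger\otimes|1\rangle .$$
The new qubit is discarded.

Since $P^\dagger P=I$, the map $F$ is an isometry. It uses no queries, and it only pushes, pops or replaces the top entry.

**Lemma 4.2** (Growth). Let $i\in X$, and let $\psi_0$ be a unit vector in which the stack is empty. For $t\in[L]$, let $\psi_t=G_tF\psi_{t-1}$. Here $G_t$ is a contraction that may act on and append other registers, and $R_iG_t=G_tR_i$. Put $a_t=\|(I-\Pi)\psi_t\|$. If $\|\psi_L\|\ge0.9$ and $\frac1L\sum_{t=0}^{L-1}a_t\le\frac1{32}$, then
$$\|R_i\psi_L\|\ge\frac{L}{12\sqrt m}.$$

*Proof.* See Appendix A. ∎

## 5. Quantum Algorithms for Drifting Approximate Oracles

We first work with a one-sided oracle. A *test* of the stack does the following.

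1. XOR the top entry into a fresh query register, using $\bot$ if the stack is empty.
2. Call the oracle, and XOR the same entry into the query register again.
3. If the stack is empty, flip the answer qubit.
4. If the answer is $0$, move the top entry into a fresh blank register.

All auxiliary registers are then discarded.

> **Algorithm 1:** $\mathsf{Collect}(k,\gamma)$
>
> Set $\Lambda=\emptyset$ and $L=\lceil\sqrt{n/k}\rceil$. Repeat the following $\lceil2048k\ln(k^2/\gamma)\rceil$ times, stopping early if $|\Lambda|=k$.
> 1. Start an empty stack over $X=[n]-\Lambda$.
> 2. With probability $1/2$ set $t^*=L$. Otherwise draw $t^*$ uniformly from $\{0,\dots,L-1\}$.
> 3. Perform $t^*$ steps, each a feed followed by a test.
> 4. Measure the stack, and add its bottom entry, if any, to $\Lambda$.
>
> Return $\Lambda$.

**Proposition 5.1.** $\mathsf{Collect}$ makes $O(\sqrt{nk}\log(k/\gamma))$ calls, and its output is always disjoint from $Z$. With probability at least $1-\gamma$, either $|\Lambda|=k$ or $Y\subseteq\Lambda$.

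**Theorem 5.2** (Lifetime Two). Given a drifting approximate oracle of lifetime two, a quantum algorithm outputs a strong $(k,2\varepsilon)$-approximate minimum index set with probability at least $1-\gamma$, using $\widetilde O(\sqrt{nk})$ calls.

*Proof sketch.* Each threshold gives a one-sided oracle. Binary search finds adjacent thresholds such that the lower one yields all of its set $Y$, and the upper one yields $k$ items. We pad the first set with items from the second. Appendix B proves both statements in full. ∎

## 6. Quantum Algorithms for Drifting Comparators

Call $i\in X$ a *source* of $X$ if $v_a>v_i+\varepsilon$ for every other $a\in X$.

**Duels.** A *duel of depth $D$* between two stacks uses only their top $D$ entries, or all entries of a shorter stack. It does not modify the stacks. It has $2D$ rounds, each with its own answer qubit, initially $0$. The earlier answer qubits determine which entries count as *beaten*.

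- If either stack has no unbeaten entry among those used, the round queries $\bot$ and beats nothing.
- Otherwise, let $a$ and $b$ be the topmost unbeaten entries of the first and second stack. The round queries $(a,b)$, or $\bot$ if $a=b$. Answer $1$ means that $a$ is beaten, and answer $0$ means that $b$ is beaten.

Each query is XORed into a fresh register before and after the call. That register is then discarded.

**Purges.** We keep one *main stack*, and $s$ *scouts* of each level $j=0,\dots,h-1$. A *level-$j$ purge* has five stages.

1. Order all stacks uniformly at random.
2. *Forward pass.* Run a duel of depth $2^j$ between every pair of stacks. The schedule and the orientation of each pair depend only on positions in the random order.
3. For each stack that is not a level-$j$ scout, record a *count*: the largest number of its entries beaten in a duel with a level-$j$ scout.
4. *Backward pass.* Repeat all rounds in reverse order on the same answer qubits, computing each query from the earlier answer qubits of its duel. Discard the answer qubits.
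5. From each stack with a count, move that many top entries into garbage. Measure the level-$j$ scouts, add all their entries to a list, and reset these scouts to empty.

The backward pass consists of ordinary calls. It need not undo what the adversary did on close pairs.

> **Algorithm 2:** $\mathsf{FindSource}(X)$
> 1. Let $L=2^h$ be the least power of two above $12\sqrt{|X|}$, and let $s=1024h^2$. Start all stacks empty.
> 2. For $t=1,\dots,L$: feed every stack. Then, for each $j<h$ with $2^j\mid t$, in increasing order, perform a level-$j$ purge.
> 3. Scan the distinct listed items classically, keeping the winner of each comparison. Return the last winner, or any item of $X$ if the list is empty.

**Theorem 6.1.** $\mathsf{FindSource}(X)$ makes $O(\sqrt m\log^7(2m))$ calls, where $m=|X|$. If $X$ has a source, the algorithm returns it with probability at least $1/6$.

*Proof sketch.* By symmetry, the scouts keep the main stack almost empty. Suppose they rarely list the source. Then Lemma 4.2 applies and gives the source an amplitude above $1$, which is impossible. See Appendix C.1. ∎

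> **Algorithm 3:** $\mathsf{FindStrongMin}(k,r,\gamma)$
> 1. Set $B=\max\{2,n^{1/(2^{r+2}-2)}\}$, $\ell=\lceil\ln(n^2/\gamma)\rceil$ and $\Lambda=\emptyset$.
> 2. For each $K\in\{\min(2^bk,n):b=0,1,\dots\}$, perform $J_K=\lceil100B\ell\sqrt{kK}\rceil$ trials. A trial puts each item in $X$ independently with probability $1/K$. If $1\le|X|\le4n/K$, it adds $\mathsf{FindSource}(X)$ to $\Lambda$.
> 3. Order $\Lambda$ using Theorem 2.2, and return the first $k$ items.

**Theorem 6.2** (Drifting Comparators). For each integer $r\ge2$, Algorithm 3 returns a strong $(k,2r\varepsilon)$-approximate minimum index set with probability at least $1-\gamma$, using $2^{O(r)}n^{2^{2-r}}\widetilde O(\sqrt{nk})$ calls. In particular, $r=\lceil\log_2\log_2n\rceil+2$ gives $\widetilde O(\sqrt{nk})$ calls.

*Proof sketch.* Consider the number of values below $v_i+q\varepsilon$ as $q$ grows. Isolation succeeds unless this number, suitably normalized, squares at every step. That cannot continue for long. See Appendix C.2. ∎

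## 7. Applications

### 7.1. Search with One Reliable Item

**Corollary 7.1.** Given a one-sided oracle with $Y\ne\emptyset$, $O(\sqrt n)$ calls find an item outside $Z$ with probability at least $2/3$. An item of $Z$ is never returned.

This is Proposition 5.1 with $k=1$. Take $Z$ to be the set of unmarked items. One marked item must be noiseless, and the adversary may measure every query to an unmarked item. By contrast, noise on the unique marked item alone can force $\Omega(n)$ queries [RS08].

### 7.2. Changing Tournaments

**Corollary 7.2.** Suppose every query involving player $i$ is answered without noise in favor of $i$, and every other pair is controlled by the adversary. Then $i$ can be found with probability $1-\gamma$ using $\widetilde O(\sqrt n)$ calls.

To see this, set $v_i=0$, set all other values to $1$, and take $\varepsilon=1/2$. Run Algorithm 2 $O(\log(1/\gamma))$ times and scan the outputs.

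## 8. Discussion

The speedup for approximate $k$-minimum finding needs very little consistency: one call is too few, and two are enough. The following questions remain open.

- Can a drifting comparator give tolerance $O(\varepsilon)$ with $\widetilde O(\sqrt{nk})$ calls? At constant tolerance, our bound has a small polynomial overhead.
- Which logarithmic factors are necessary?
- A stack may hold as many indices as there are steps. Can the same query bounds be achieved with polylogarithmically many qubits?

## A. Proof of the Growth Lemma

Checking words of length $0$, $1$ and at least $2$ gives
$$R_iP=PR_i+\Pi/\sqrt m,\qquad R_iP^\dagger=P^\dagger R_i .$$
Since $\Pi P^\dagger=|\emptyset\rangle\langle u|$, it follows that
$$R_iF=FR_i+C/\sqrt m,\qquad C=|\emptyset\rangle|0\rangle\bigl(\beta\langle\emptyset|-\alpha\langle u|\bigr).$$

Let $U_t=(G_LF)\cdots(G_{t+1}F)G_t$, which is a contraction. We have $R_i\psi_0=0$, so moving $R_i$ through all the steps gives
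$$R_i\psi_L=\frac1{\sqrt m}\sum_{t=1}^LU_tC\psi_{t-1}.$$
Also $\psi_L=U_tF\psi_{t-1}$ for every $t$. Therefore
$$\bigl\|\sqrt m\,R_i\psi_L-\alpha\beta L\psi_L\bigr\|\le\sum_{t=0}^{L-1}\|(C-\alpha\beta F)\psi_t\|.$$

Because $F|\emptyset\rangle=(\alpha|\emptyset\rangle+\beta|u\rangle)|0\rangle$, we get
$$(C-\alpha\beta F)|\emptyset\rangle=\beta^2(\beta|\emptyset\rangle-\alpha|u\rangle)|0\rangle,$$
which has norm $1/4$. On the range of $I-\Pi$, the operator $C-\alpha\beta F$ has norm at most $\alpha+\alpha\beta<4/3$. Each summand is thus at most $\frac14+\frac43a_t$, and
$$\sqrt m\,\|R_i\psi_L\|\ge L\Bigl(0.9\cdot\frac{\sqrt3}4-\frac14-\frac1{24}\Bigr)>\frac L{12}.\qquad∎$$

## B. Proofs for Drifting Approximate Oracles

### B.1. Proof of Proposition 5.1

The query bound is immediate. After a feed, every entry below the top was already on the stack. The test removes the top entry if it lies in $Z$. By induction, no entry of $Z$ remains after any step.

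Let $G_t$ be the $t$-th test, and let $i\in Y\cap X$. We check that $R_iG_t=G_tR_i$ on basis words.

- For nonempty $w$, the words $iw$ and $w$ have the same top entry. The test treats them identically.
- The words $i$ and $\emptyset$ both stay unchanged and leave $E$ untouched. Both produce the same garbage: a cleared query register, answer $1$, oracle garbage $0$, and a blank register.
- On a word that does not start with $i$, both sides vanish, since a test only removes entries.

Fix $i\in Y$. Condition on a history in which $i\notin\Lambda$ and $|\Lambda|<k$, and purify the current state of $E$. Define $a_t$ for the next repetition as in Lemma 4.2. There are two cases.

- If the average of $a_0,\dots,a_{L-1}$ exceeds $1/32$, then the average of their squares exceeds $1/1024$. The repetition adds a new item with probability at least $1/2048$.
- Otherwise Lemma 4.2 applies. The repetition adds $i$ with probability at least $L^2/(288n)\ge1/(288k)$.

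Put $\Phi=k-|\Lambda|$ if $i\notin\Lambda$, and $\Phi=0$ otherwise. Since $\Phi\le k$, in both cases its conditional expectation shrinks by a factor of at most $1-1/(2048k)$. At the end, $\Pr[\Phi>0]\le\mathbf E\Phi\le\gamma/k$.

Take a union bound over a subset $Y'\subseteq Y$ of size $\min(k,|Y|)$. With probability at least $1-\gamma$, either $|\Lambda|=k$, or $Y'\subseteq\Lambda$ and $|\Lambda|<k$. In the latter case $Y'=Y$. ∎

### B.2. Proof of Theorem 5.2

For $\theta\in[d]$, use one block of two calls as follows. Apply $V_t$ to fresh registers, flip a fresh answer qubit if the estimate is at most $\nu_\theta$, and apply $V_t^\dagger$. Discard the estimate and work registers. On query $\bot$, switch off all three operations.

This is a one-sided oracle with
$$Y_\theta=\{i:\text{every }\nu_c\text{ within }\varepsilon\text{ of }v_i\text{ has }c\le\theta\},\qquad Z_\theta=\{i:v_i>\nu_\theta+\varepsilon\}.$$
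Indeed, for $i\in Y_\theta$ the flip occurs on the entire state, so $V_t^\dagger$ restores the other registers, including $E$. For $i\in Z_\theta$ it never occurs. Put $Y_0=\emptyset$.

We maintain indices $x<y$ and sets $\Lambda_x,\Lambda_y$ such that:

- $|\Lambda_x|<k$, $Y_x\subseteq\Lambda_x$, and every member of $\Lambda_x$ has value at most $\nu_x+\varepsilon$;
- $|\Lambda_y|=k$, and every member of $\Lambda_y$ has value at most $\nu_y+\varepsilon$.

Start with $x=0$, $\Lambda_0=\emptyset$, $y=d$, and any $k$ items as $\Lambda_d$. While $y>x+1$, run $\mathsf{Collect}$ at $\theta=\lfloor(x+y)/2\rfloor$ with failure probability $\gamma/\lceil\log_2d\rceil$. If it returns $k$ items, update $y$ and $\Lambda_y$. Otherwise update $x$ and $\Lambda_x$. There are at most $\lceil\log_2d\rceil$ runs, so the invariant holds throughout with probability at least $1-\gamma$.

When $y=x+1$, pad $\Lambda_x$ to a set $S$ of size $k$ using members of $\Lambda_y$. Every value in $S$ is at most $\nu_y+\varepsilon$. If $j\notin S$, then $j\notin Y_x$, so some $\nu_c$ with $c\ge y$ is within $\varepsilon$ of $v_j$. Hence $v_j\ge\nu_y-\varepsilon$, and the tolerance is $2\varepsilon$. ∎

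## C. Proofs for Drifting Comparators

### C.1. Proof of Theorem 6.1

In this subsection, $\Pi$ and $R_i$ act on the main stack. Let $\psi_t$ be the global state after step $t$.

**Lemma C.1.** For every adversary and every $t<L$, we have $\|(I-\Pi)\psi_t\|\le1/32$.

*Proof.* Consider a window of steps $(a,a+2^j]$ with $2^j\mid a$ and $j<h$. Let $U$ be the isometry implemented by these steps. We first show that
$$\|(I-\Pi)U\Pi\psi_a\|\le(s+1)^{-1/2}.\tag{1}$$

In $\Pi\psi_a$, the main stack and all $s$ scouts of level $j$ are empty. Call these $s+1$ stacks the *group*. The reduced state of all stacks and $E$ is invariant under permutations of the group, whatever $E$ contains.

Until the level-$j$ purge at the end of the window, only feeds and lower-level purges occur. After tracing out garbage, each is a channel that commutes with permutations of the group. For a purge, this holds because the order is uniformly random and the same rule applies to all group members. The state is therefore still invariant when the level-$j$ purge begins. At that time, each group member has at most $2^j$ entries.

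Consider measuring the stacks, the order and the answers just after the forward pass. Call a group member *dominant* if it is nonempty and retains an unbeaten entry in each of its duels within the group. In a duel between two nonempty group members, all entries of one of them are beaten within $2\cdot2^j$ rounds. So at most one member is dominant. The forward pass does not use the roles of the stacks. By symmetry, the main stack is dominant with probability at most $1/(s+1)$.

The main stack is nonempty after the purge exactly when its recorded count is smaller than its length before the purge. This is the event that it is dominant. The backward pass changes neither the count nor the length, so it does not affect the probability of this event. Further purges in the same step leave an empty stack empty. This proves (1).

Splitting $\psi_a=\Pi\psi_a+(I-\Pi)\psi_a$ now gives
$$\|(I-\Pi)\psi_{a+2^j}\|\le(s+1)^{-1/2}+\|(I-\Pi)\psi_a\|.$$
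The binary expansion of $t$ partitions $(0,t]$ into at most $h$ such windows. Hence $\|(I-\Pi)\psi_t\|\le h/\sqrt{s+1}\le1/32$. ∎

**Lemma C.2.** Let $i$ be a source. A level-$j$ purge, followed by projection onto the event that it does not list $i$, commutes with $R_i$.

*Proof.* The scouts serve only as controls until they are measured. We may therefore fix the random order and basis words for all other stacks, with no occurrence of $i$ in a level-$j$ scout. If the main word does not start with $i$, both sides vanish, since a purge only removes top entries.

It remains to compare the purge with main word $w$ and the purge with main word $iw$. Expand both in the computational basis of the answers produced by the forward pass. In a duel involving the main stack, call a round *late* if $|w|<2^j$ and all entries of $w$ were beaten in earlier rounds.

A round that is not late makes the same query in both purges, given the same earlier answers. In a late round, the purge with $w$ queries $\bot$. The purge with $iw$ queries either $\bot$ or a pair consisting of $i$ and a different item. All these queries are clean. They leave $E$ unchanged, leave a cleared query register, and XOR a determined bit into the answer qubit.

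When the backward pass reaches a late round, the earlier answers of that duel are still intact. It therefore repeats the same clean query and resets that answer qubit to $0$. Thus late rounds leave no trace, and all other rounds apply identical operators in the two purges.

The recorded counts also agree. In a duel with a level-$j$ scout, the extra entry $i$ is never beaten. The counts of the other stacks come from duels that do not involve the main stack. Both purges consequently remove the same entries and produce the same garbage. Their results differ only by the extra bottom entry $i$. ∎

*Proof of Theorem 6.1.* Let $\Gamma_t$ project onto records in which $i$ has not been listed by step $t$, and put $\phi_t=\Gamma_t\psi_t$. Then $\phi_t=G_tF\phi_{t-1}$, where $F$ feeds the main stack. The contraction $G_t$ consists of the other feeds and the projected purges, and it commutes with $R_i$ by Lemma C.2.

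Since $\Gamma_t$ commutes with $\Pi$, Lemma C.1 gives $\|(I-\Pi)\phi_t\|\le1/32$ for $t<L$. If $\|\phi_L\|\ge0.9$, Lemma 4.2 would give
$$\|R_i\phi_L\|\ge\frac{L}{12\sqrt m}>1,$$
which is impossible. So $i$ is listed with probability greater than $1-0.81>1/6$. Once listed, it wins the final scan.

There are $M=1+sh=O(h^3)$ stacks. A level-$j$ purge makes $O(M^22^j)$ calls and occurs $L/2^j$ times. The scan has at most $shL$ items. The total is $O(LM^2h)=O(\sqrt m\log^7(2m))$. ∎

### C.2. Proof of Theorem 6.2

**Lemma C.3.** With probability at least $1-\gamma$, the following holds for every $i\in[n]$ after step 2 of Algorithm 3. Either $i\in\Lambda$, or $\Lambda$ contains $k$ items of value at most $v_i+r\varepsilon$.

*Proof.* Fix $i$. Put $N_q=\{a:v_a\le v_i+q\varepsilon\}$ and $m_q=|N_q|$.

Suppose $a\in N_q$ and $K\ge m_{q+1}$. A trial has $X\cap N_{q+1}=\{a\}$ with probability
$$\frac1K\Bigl(1-\frac1K\Bigr)^{m_{q+1}-1}\ge\frac1{eK}.$$
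On this event, $a$ is a source of $X$. The conditional expectation of $|X|$ is at most $1+n/K\le2n/K$, so the size condition holds with conditional probability at least $1/2$. By Theorem 6.1, whatever happened earlier,
$$\Pr[\text{the trial returns }a]\ge\frac1{12eK}\ge\frac1{33K}.\tag{2}$$
For every $\mu\in[n]$, the algorithm uses some $K$ with $\mu\le K\le\max(k,2\mu)$.

**Case 1: $m_1\le B^2k$.** Choose $K$ with $m_1\le K\le2B^2k$, and apply (2) with $q=0$ and $a=i$. Since $J_K/(33K)\ge\ell$, the item $i$ is missed with probability at most $e^{-\ell}$.

**Case 2: $m_1>B^2k$.** Put $y_q=B^2m_q/k$, so that $y_1>B^4$. If $y_{q+1}>y_q^2$ for all $q\in[r]$, then
$$y_{r+1}>B^{2^{r+2}}\ge B^2n,$$
which is impossible. So some $q\in[r]$ satisfies $m_{q+1}\le B^2m_q^2/k$. Choose $K$ with $m_{q+1}\le K\le2m_{q+1}$.

We have $m_q\ge2k$. While fewer than $k$ members of $N_q$ are in $\Lambda$, (2) shows that each trial adds a new one with probability at least $p=m_q/(66K)$. The deficit $\max\{0,k-|\Lambda\cap N_q|\}$ therefore shrinks in expectation by a factor of at most $1-p/k$ per trial. Moreover,
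$$\frac{pJ_K}k\ge\frac{100}{66}\cdot\frac{B\ell m_q}{\sqrt{kK}}\ge\frac{100}{66\sqrt2}\,\ell\ge\ell .$$
The deficit remains positive with probability at most $ke^{-\ell}$.

A union bound over $i$ gives failure probability at most $nke^{-\ell}\le\gamma$. ∎

*Proof of Theorem 6.2.* Assume the conclusion of Lemma C.3, which implies $|\Lambda|\ge k$. In step 3, we measure and cache each comparison, so Theorem 2.2 applies. Let $S$ be the output and let $j\notin S$.

If $j\in\Lambda$, then $\max_{a\in S}v_a\le v_j+r\varepsilon$. Otherwise $\Lambda$ contains $k$ items of value at most $v_j+r\varepsilon$. Either these items form $S$, or one of them, say $b$, lies outside $S$. In the latter case,
$$\max_{a\in S}v_a\le v_b+r\varepsilon\le v_j+2r\varepsilon .$$

Each of the $O(\log n)$ values of $K$ costs $J_K\cdot\widetilde O(\sqrt{n/K})=\widetilde O(B\sqrt{nk})$ calls. Also $|\Lambda|\le\min\{n,\widetilde O(B\sqrt{nk})\}$. Step 3 therefore costs $2^{O(r)}n^{2^{1-r}}\widetilde O(B\sqrt{nk})$ calls. The stated bound follows from $B\le2n^{2^{1-r}}$. ∎

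## D. Proof of the Lower Bound

Let $g=\lfloor\tau/\varepsilon\rfloor$ and $n'=n-k+1\ge12$. Estimates are multiples of $\varepsilon$, and calls add or subtract them in a cyclic register.

In the *baseline* instance, items $1,\dots,k-1$ have value $0$, all others have value $(g+1)\varepsilon>\tau$, and all estimates are exact. In instance $i\in\{k,\dots,n\}$, change $v_i$ to $0$. At each call, choose its estimate independently and uniformly from $\{0,\varepsilon\}$. Every resulting sequence is a valid oracle of lifetime one. The only correct output is $\{1,\dots,k-1,i\}$.

Consider a purified algorithm with $T$ calls. Let $\psi_t$ be its baseline state after $t$ calls and the following unitary. Let $\psi_t^i$ be the corresponding random state on instance $i$, and put $D_t^i=\psi_t-\mathbf E\psi_t^i$. Let $Q_i$ project onto active queries to $i$.

In the Fourier basis of the estimate register, a call on instance $i$ differs from the baseline call only on the range of $Q_i$. On each basis vector there, it has an extra factor $z^g$ or $z^{g+1}$, with equal probability, for some $|z|=1$. The mean factor $\lambda=z^g(1+z)/2$ satisfies
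$$1-|\lambda|^2=\frac{|1-z|^2}4,\qquad|1-\lambda|\le\frac{(2g+1)|1-z|}2 .$$
With $\kappa=(2g+1)^2$, this gives $|1-\lambda|^2\le\kappa(1-|\lambda|^2)$.

The new estimate is independent of the current state. So, up to a common unitary, a coordinate $x$ of $D_t^i$ becomes $\lambda x+(1-\lambda)y$, where $y$ is the corresponding coordinate of $\psi_t$. By Cauchy–Schwarz,
$$|\lambda x+(1-\lambda)y|^2\le|x|^2+\kappa|y|^2 .$$
Consequently $\|D_{t+1}^i\|^2\le\|D_t^i\|^2+\kappa\|Q_i\psi_t\|^2$, and $\sum_i\|D_T^i\|^2\le\kappa T$.

Let $P_i$ project onto the correct output for instance $i$, so that $\sum_i\|P_i\psi_T\|^2\le1$. By averaging, some $i$ satisfies both
$$\|P_i\psi_T\|^2\le3/n'\qquad\text{and}\qquad\|D_T^i\|^2\le3\kappa T/n'.$$
Furthermore,
$$\mathbf E\|\psi_T-\psi_T^i\|^2=2\operatorname{Re}\langle\psi_T,D_T^i\rangle\le2\|D_T^i\|.$$
Success with probability $2/3$ on instance $i$ therefore requires
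$$\sqrt{2/3}\le\bigl(\mathbf E\|P_i\psi_T^i\|^2\bigr)^{1/2}\le\frac12+\Bigl(\frac{12\kappa T}{n'}\Bigr)^{1/4}.$$
Hence $T=\Omega(n'/\kappa)=\Omega((n-k)\varepsilon^2/\tau^2)$. ∎
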